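# A ONE-LEMMA PROOF OF BIRGE'S BOUNDS ON THE VALUE OF THE STOCHASTIC SOLUTION

Claude

*Autonomous unpublished manuscript*

Birge bounded the value of the stochastic solution of a two-period linear program by a chain of quantities computed from groups of scenarios. We show that every term of the chain is the minimum of the same expected cost, taken over successively smaller sets of decision rules. All the inequalities then follow from set inclusion. We assume finitely many scenarios and optimal solutions to the programs involved. The weights printed in Birge's lower bounds for groups larger than pairs need correction, as an example shows. We prove the chain with corrected weights, and also with the weights of Sandıkçı, Kong and Schaefer. The other bounds are proved as originally defined.

*Key words:* Stochastic Programming, Value of the Stochastic Solution, Group Subproblems, Decision Rules.

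## 1. Introduction

The value of the stochastic solution (VSS) is the expected loss from planning for the mean of the data rather than for their distribution. Birge [2, Theorems 4.3 and 4.6] bounded it through subproblems that combine the mean with $l$ other scenarios. His main theorem says that these subproblems give lower and upper bounds on the optimal expected cost, and that both improve as $l$ grows.

Sandıkçı, Kong and Schaefer [10] later proved a hierarchy for mixed-integer programs with differently weighted groups. Maggioni, Allevi and Bertocchi [5] treated several periods, and Maggioni and Pflug [6] derived chains of lower bounds from concavity in the probability measure. A recent survey is [7]. The shortest earlier argument that we know comes from sampling theory, in the work of Mak, Morton and Wood [8] and Norkin, Pflug and Ruszczyński [9]. It writes an average of $l+1$ costs as the average of its leave-one-out averages, and then interchanges minimization and summation. Applied to Birge's pairs objectives, it shows that the corrected lower bounds below are monotone.

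The inequalities are therefore known, and our contribution is the proof. It does not compare one subproblem with another. Instead, each bound is identified as the optimal cost of a decision maker whose choices are restricted. The ingredients are classical. That less information cannot lower the optimal cost is the elementary part of Blackwell's theory [3]; see Artstein and Wets [1] for information in stochastic programs. The symmetry used in Lemma 4.1 is that of the backwards martingale proof of the law of large numbers [4]. The upper bounds are ordered by inclusion, as they already were in [2]. No result from these works is needed in the proofs.

Section 2 defines the bounds and states the correction. Section 3 introduces the decision rules, and Section 4 proves the theorem.

## 2. The recourse problem and its subproblems

Let $X=\{x\mid A_1x=b_1,\ x\ge0\}$ be the set of first period decisions, and let

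$$\phi(x,\xi)=c_1x+\min\{c_2y\mid A_2y=\xi+B_1x,\ y\ge0\},\tag{1}$$

with value $+\infty$ if no $y$ is feasible. The random vector $\xi$ takes $k\ge2$ distinct values $\xi^1,\dots,\xi^k$ with positive probabilities $p^1,\dots,p^k$, and has mean $\bar\xi$. As in [2], the recourse problem, the single-scenario problems and the subproblems below are taken to have optimal solutions.

Fix a minimizer $\bar x$ of $\phi(\cdot,\bar\xi)$ over $X$. The wait-and-see value, the recourse value and the expected cost of $\bar x$ are

$$\mathrm{WS}=\mathbf E\min_{x\in X}\phi(x,\xi),\qquad \mathrm{RP}=\min_{x\in X}\mathbf E\,\phi(x,\xi),\qquad \mathrm{EEV}=\mathbf E\,\phi(\bar x,\xi),\tag{2}$$

and $\mathrm{VSS}=\mathrm{EEV}-\mathrm{RP}$.

Every subproblem contains the constraints for $\bar\xi$, so its first period decision lies in

$$\bar X=\{x\in X\mid\phi(x,\bar\xi)<\infty\}.$$

We may replace $X$ by $\bar X$ in the definition of RP. Indeed, if $x$ has a feasible recourse $y^i$ for each $\xi^i$, then $\sum_ip^iy^i$ is a feasible recourse for $\bar\xi$.

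Put $\bar p=\mathbf P(\xi=\bar\xi)$, which may be zero. Let $I=\{i\mid\xi^i\ne\bar\xi\}$ and $q_i=p^i/(1-\bar p)$ for $i\in I$. The $i$th *pairs subproblem* minimizes

$$f_i(x)=\bar p\,\phi(x,\bar\xi)+(1-\bar p)\,\phi(x,\xi^i)\tag{3}$$

over $\bar X$. The *group subproblem* for $i_1,\dots,i_l\in I$ minimizes the average of $f_{i_1},\dots,f_{i_l}$. The *sum of group expected values* is

$$\mathrm{SGEV}(l)=\sum_{i_1,\dots,i_l\in I}q_{i_1}\cdots q_{i_l}\ \min_{x\in\bar X}\ \frac1l\sum_{j=1}^lf_{i_j}(x).\tag{4}$$

For $l=1$ this is exactly Birge's sum of pairs expected values, SPEV.

For $l\ge2$, formula (4) corrects [2, (18) and (19)] in two places. The printed outer sum runs only over $i_1\le\dots\le i_l$, so its weights can total less than one. The printed subproblem gives weight $1-\bar p$ to each distinct member of the group, so its second period weights can total more than one. Appendix A shows that the theorem is false with the printed formulas, and remains false if only one of our two changes is made.

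For the upper bounds, fix an optimal first period decision for each group subproblem. Let $C_l\subseteq\bar X$ consist of $\bar x$ and the decisions for groups of at most $l$ members. The *expectation of group expected values* is

$$\mathrm{EGEV}(l)=\min_{x\in C_l}\mathbf E\,\phi(x,\xi),\qquad \mathrm{EPEV}=\mathrm{EGEV}(1).\tag{5}$$

The decisions in $C_l$ may come from either the corrected subproblems or the printed ones, and the proof covers both choices. The printed subproblems discard repeated indices, so their $l$-tuples already include all smaller groups. With that choice, (5) is Birge's own upper bound.

## 3. The relation between groups and information

Fix any $N\ge1$. We generate $\xi$ by the following finite experiment. Draw a list $(i_1,\dots,i_N)$ of independent indices with distribution $q$. Independently toss a coin that shows heads with probability $\bar p$. Set $\xi=\bar\xi$ on heads and $\xi=\xi^{i_1}$ on tails. Then $\xi$ has its prescribed distribution.

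A *rule* $d$ assigns a decision in $X$ to each outcome of the experiment. Its cost is

$$J(d)=\mathbf E\,\phi(d,\xi).$$

Let $D_0$ be the set of all rules. For $1\le l\le N$, let $D_l$ be the set of rules with values in $\bar X$ that depend only on the list and are unchanged when its first $l$ entries are permuted. Such a rule sees $l$ candidate scenarios but cannot tell which one was drawn first.

Regarding a decision as a constant rule, we have by definition

$$D_0\supseteq D_1\supseteq\dots\supseteq D_N\supseteq\bar X\supseteq C_N\supseteq\dots\supseteq C_1\supseteq\{\bar x\}.\tag{6}$$

## 4. The chain of bounds

**Lemma 4.1.** *For $1\le l\le N$, the minimum of $J$ over $D_l$ is $\mathrm{SGEV}(l)$.*

**Proof.** Let $d\in D_l$. Averaging over the coin gives $J(d)=\mathbf E f_{i_1}(d)$. For $j\le l$, exchanging $i_1$ and $i_j$ changes neither $d$ nor the distribution of the list, so $J(d)=\mathbf E f_{i_j}(d)$. Hence

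$$J(d)=\mathbf E\Big[\frac1l\sum_{j=1}^lf_{i_j}(d)\Big].\tag{7}$$

The bracket is the group objective evaluated at $d$, and this objective does not depend on the order of $i_1,\dots,i_l$. Choosing one minimizer for each unordered group, counted with repetitions, gives a rule in $D_l$ that minimizes the bracket at every outcome. Its cost is (4). ∎

**Theorem 4.2.** *Under the assumptions of Section 2, with SGEV and EGEV defined by (4) and (5), we have for every $N\ge1$*

$$\mathrm{WS}\le\mathrm{SGEV}(1)\le\dots\le\mathrm{SGEV}(N)\le\mathrm{RP}\le\mathrm{EGEV}(N)\le\dots\le\mathrm{EGEV}(1)\le\mathrm{EEV}.\tag{8}$$

*If EEV is finite, so that all the differences are defined, then*

$$\begin{aligned}0&\le\mathrm{EEV}-\mathrm{EGEV}(1)\le\dots\le\mathrm{EEV}-\mathrm{EGEV}(N)\le\mathrm{VSS}\\&\le\mathrm{EEV}-\mathrm{SGEV}(N)\le\dots\le\mathrm{EEV}-\mathrm{SGEV}(1)\le\mathrm{EEV}-\mathrm{WS}.\end{aligned}\tag{9}$$

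**Proof.** Minimize $J$ over each set in (6). Over $D_0$ we may minimize at each outcome separately, which gives WS. Over $D_l$ the minimum is $\mathrm{SGEV}(l)$ by the lemma. Over $\bar X$, $C_l$ and $\{\bar x\}$ it is RP, $\mathrm{EGEV}(l)$ and EEV, respectively. Shrinking a set cannot lower the minimum, so (8) holds. Subtracting each term from EEV gives (9). ∎

The case $N=1$ is Theorem 4.3 of [2], unchanged. The case $N=k-1$ is Theorem 4.6 of [2], with the correction (4).

A proof along the earlier lines needs three arguments besides the inclusions for the upper bounds: one for $\mathrm{WS}\le\mathrm{SPEV}$, a leave-one-out decomposition for $\mathrm{SGEV}(l)\le\mathrm{SGEV}(l+1)$, and one for $\mathrm{SGEV}(N)\le\mathrm{RP}$. Here the single identity (7) replaces all three, and the lower bounds are ordered for the same reason as the upper bounds.

The proof also covers the weights of [10], in which a group has no repeated members. Let $n=|I|$ and $q(S)=\sum_{i\in S}q_i$. The *expected group subproblem objective* is, for $1\le l\le n$,

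$$\mathrm{EGSO}(l)=\sum_{S\subseteq I,\ |S|=l}\frac{q(S)}{\binom{n-1}{l-1}}\ \min_{x\in\bar X}\ \sum_{i\in S}\frac{q_i}{q(S)}f_i(x).\tag{10}$$

Again $\mathrm{EGSO}(1)=\mathrm{SPEV}$. Only the way the list is drawn has to change.

**Theorem 4.3.** *Under the same assumptions, Theorem 4.2 holds with $N=n$ and EGSO in place of SGEV. Moreover, $\mathrm{EGSO}(n)=\mathrm{RP}$.*

**Proof.** Draw $i_1$ from $q$ and follow it by the other elements of $I$ in uniformly random order. Define $\xi$, $J$ and $D_l$ as before, so that (6) still holds.

A rule $d\in D_l$ is now an arbitrary $\bar X$-valued function of the set $S=\{i_1,\dots,i_l\}$ and the tail $(i_{l+1},\dots,i_n)$. Each list has probability $q_{i_1}/(n-1)!$. Given $S$ and the tail, $i_1$ therefore equals $i\in S$ with probability $q_i/q(S)$, and

$$J(d)=\mathbf E f_{i_1}(d)=\mathbf E\Big[\sum_{i\in S}\frac{q_i}{q(S)}f_i(d)\Big].$$

The best rule minimizes the bracket for each $S$. A given $S$ occurs when $i_1\in S$ and the next $l-1$ entries are its other members, which has probability $q(S)/\binom{n-1}{l-1}$. Thus the minimum of $J$ over $D_l$ is (10), and we conclude as in Theorem 4.2. Finally, the rules in $D_n$ are constant, so $D_n=\bar X$ and $\mathrm{EGSO}(n)=\mathrm{RP}$. ∎

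Linearity was used only to show that every decision of finite expected cost lies in $\bar X$. Both theorems therefore hold for any set $X$, any cost $\phi$ with values in $(-\infty,+\infty]$, and any reference scenario in place of $\bar\xi$, provided this inclusion holds and the programs have finite, attained optima. The decision $\bar x$ in EEV is then optimal for the reference scenario. The inclusion is automatic if that scenario has positive probability, as does a worst case chosen among the realizations.

## 5. Summary

Each term in Birge's chain, with the group weights corrected, is the least expected cost over a set of decision rules. The lower bounds restrict what the decision maker can distinguish, and the upper bounds restrict which constant decisions are available. These sets are nested, and the theorem follows.

## Appendix A

**Example A.1.** *The printed weights do not give the stated chain.* Take scalar variables with $A_1=b_1=A_2=1$, $B_1=0$, $c_1=a$ and $c_2=b$. The constraints force $x=1$ and $y=\xi$. Let $\xi$ be uniform on $\{0,1,5\}$. Then $k=3$, $\bar\xi=2$, $\bar p=0$, and

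$$\mathrm{WS}=\mathrm{SPEV}=\mathrm{RP}=\mathrm{EEV}=a+2b.$$

For $l=2$, formulas (18) and (19) of [2] give weight $1/9$ to each of six subproblems. The three with $i_1=i_2$ have values $a+b\xi^{i_1}$, which total $3a+6b$. The three with $i_1<i_2$ have values $a+b(\xi^{i_1}+\xi^{i_2})$, which total $3a+12b$. The printed $\mathrm{SGEV}(2)$ is therefore

$$\tfrac23a+2b.\tag{A.1}$$

For $a>0$ this violates $\mathrm{SPEV}\le\mathrm{SGEV}(2)$. For $a<0$ it violates $\mathrm{SGEV}(2)\le\mathrm{RP}$.

**Example A.2.** *Neither change suffices alone.* In the same program, summing the printed subproblems over all nine ordered pairs gives $a+\frac{10}3b$, which exceeds RP when $b>0$. Using the corrected subproblems in the printed outer sum gives $\frac23(a+2b)$, which exceeds RP when $a+2b<0$. With both changes, (4) gives $a+2b$.
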